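# Optimal Pan-Private Estimation of Every Frequency Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pan-private streaming algorithm remains differentially private when an intruder reads its memory. User-level pan-private estimators have so far been designed one statistic at a time. The standard statistics (density, cropped mean, incidence, heavy hitters) all average a function $g$ of the number of times that each user appears. In this work, we determine the optimal error for *every* $g$, up to absolute constant factors. The result holds for every number of users $U$, every privacy budget $\varepsilon\le1$, and every bound, finite or infinite, on the appearances of a user. The optimal error is the value of a convex program that approximates $g$ by an affine function plus the Fourier transform of a measure. One estimator attains it, and the matching lower bound allows unlimited memory. For example, the fraction of users that appear at least $k$ times has optimal error $\Theta(\min\{1,\log(2k)/(\varepsilon\sqrt U)\})$. With unbounded counts, the fraction of users whose count lies in a given set can be estimated at rate $U^{-1/2}$ if and only if the set is eventually periodic.

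**Keywords:** Differential privacy; pan-privacy; streaming algorithms; lower bounds

## 1 Introduction

Statistics about people are useful for what they say about a population, and risky for what they may say about a person. *Differential privacy*, due to Dwork, McSherry, Nissim, and Smith [7], separates the two. It requires that the distribution of an algorithm's output hardly change when the data of one individual change.

When data arrive in a stream, the algorithm's memory is also at risk, since it may be hacked or subpoenaed. Dwork et al. [8] therefore introduced *user-level pan-privacy*, which protects all appearances of a user against such an intrusion, and designed estimators for several statistics. Digalakis, Karystinos, and Garofalakis [5] observed that the density estimator of [8] leaves part of its privacy budget unused, and retuned it. Their tuning optimizes one design for one statistic, and it points to a general question. Given a statistic and a budget, how accurate can any pan-private algorithm be, and what should it store?

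**Outline & Contributions:** We answer this question for all averages of a function of the users' counts. Section 2 defines the model and a quantity that we call the Fourier cost of a function. Section 3 presents an estimator whose error is at most a constant times this cost. Section 4 proves that no pan-private algorithm improves on it by more than a constant factor. This characterization (Theorem 4.2) is our main result.

Section 5 derives tight bounds for the statistics listed in [5] and for all convex or concave functions. It also identifies the statistics that can be estimated at all, and those that can be estimated at rate $U^{-1/2}$. All proofs are in the Appendix.

## 2 System Models & Definitions

We begin with notation. Logarithms are natural, $\mathbb N=\{0,1,\dots\}$, and $\mathcal O,\Omega,\Theta$ hide absolute constants. $\mathrm{Laplace}(0,b)$ denotes a fresh Laplace variable of variance $2b^2$. Two probability laws are *$\varepsilon$-close* if each is at most $e^\varepsilon$ times the other. Polynomials $\psi(z)=\sum_i\psi_iz^i$ have real coefficients, and $\mu$ is a finite complex measure on the unit circle $\mathbb T$.

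| Notation | Description |
|---|---|
| $\lVert\mu\rVert$ | Total variation norm |
| $\hat\mu(j)=\operatorname{Re}\int z^j\,d\mu(z)$ | Real Fourier coefficient |
| $\lVert\psi\rVert_1$, $\lVert\psi\rVert_{\mathbb T}$ | $\sum_i\lvert\psi_i\rvert$ and $\max_{z\in\mathbb T}\lvert\psi(z)\rvert$ |
| $\langle\psi,g\rangle$ | $\sum_i\psi_i\,g(i)$ |
| $\operatorname{osc}(g)$ | $\sup g-\inf g$ |
| $V=V(\varepsilon)$ | $e^\varepsilon/(e^\varepsilon-1)^2=1/(4\sinh^2(\varepsilon/2))$ |
| $\lambda$, $\lambda_0$ | $1/(\varepsilon\sqrt U)$ and $\min\{1,\lambda\}$ |

*Table 1: Notations.*

### 2.1 The Streaming Model

The universe of users is $\mathcal U=\{1,\dots,U\}$. A stream is a sequence $S\in(\mathcal U\cup\{\bot\})^T$, where $\bot$ is a blank. Let $f_u$ be the number of appearances of user $u$. The stream is *$D$-bounded* if every $f_u\le D$, where $D\in\{1,2,\dots\}\cup\{\infty\}$. The case $D=\infty$ is the cash-register setting of [5, 8].

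**Definition 2.1 (Frequency statistic).** For a bounded real function $g$ on $\{j\in\mathbb N:j\le D\}$, let
$$F_g(S)=\frac1U\sum_{u\in\mathcal U}g(f_u).$$

The density, the $k$-incidence, the $k$-cropped mean, and the fraction of $k$-heavy hitters correspond to $\mathbf 1(j\ge1)$, $\mathbf 1(j=k)$, $\min\{j,k\}$, and $\mathbf 1(j\ge k)$.

An algorithm starts in a random state. At step $t$ it draws a new state from a law that depends on $t$, $S_t$, and the old state. It draws its output $\tilde F$ from a law that depends on the final state. The state space is any standard Borel space. Everything that the algorithm retains, including random seeds, is part of the state.

### 2.2 Privacy Definition: Pan-Privacy

**Definition 2.2 (User-level adjacency).** Two $D$-bounded streams of equal length are adjacent if, for some user $u$, they coincide once all appearances of $u$ are replaced by blanks.

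**Definition 2.3 (Pan-privacy).** An algorithm is $\varepsilon$-pan-private if, for every time $t$ and every two adjacent streams, the two laws of the pair (state at time $t$, output) are $\varepsilon$-close.

Blanks only keep adjacent streams aligned. Our estimator ignores them, and any algorithm designed for streams without blanks can skip them. Hence our results also hold when adjacency means adding or removing appearances of a user.

**Definition 2.4 (Optimal error).** Let
$$R_D(g)=\sup_T\ \inf_{\mathbf{Alg}}\ \max_S\ \Big(\mathbb E\big[(\tilde F-F_g(S))^2\big]\Big)^{1/2},$$
where $\mathbf{Alg}$ is $\varepsilon$-pan-private and $S$ is a $D$-bounded stream of length $T$.

**Definition 2.5 (Fourier cost).** Let
$$\mathcal E_D(g)=\inf_{c_0,c_1\in\mathbb R,\ \mu}\left\{\ \sup_{0\le j\le D}\big|g(j)-c_0-c_1j-\hat\mu(j)\big|+\frac{|c_1|D}{\varepsilon U}+\frac{\|\mu\|}{\varepsilon\sqrt U}\ \right\}.$$
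If $D=\infty$, we require $c_1=0$ and omit the middle term. In that case we also define
$$\|g\|_*=\inf\{\|\mu\|:\ g-\hat\mu\text{ is constant on }\mathbb N\}\in[0,\infty].$$

### 2.3 Related Work: Pan-Private Algorithms

Two works developed user-level estimators for a range of statistics. Dwork et al. [8] use sampling, randomized response, and noisy modular counters. Mir et al. [15] use noisy sketches. The heavy-hitter guarantees of both leave slack in the threshold. Ghazi et al. [11] estimate symmetric statistics under the weaker requirement that a single update be protected.

For the density, reconstruction [15] and two-party [14] arguments give an $\Omega(U^{-1/2})$ lower bound at constant $\varepsilon$. Balcer et al. [1] prove an $\Omega((\varepsilon U)^{-1/2})$ bound, which holds even when a single update is protected. Cheu and Ullman [4] prove lower bounds for learning by a hybrid argument along the stream. Epasto et al. [10] prove memory lower bounds in the different model of continual release. To our knowledge, no characterization for general $g$ was known, nor any pan-private lower bound for heavy hitters that grows with the threshold.

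The closest characterization concerns the non-interactive local model. There, Edmonds, Nikolov, and Ullman [9] show that an approximate factorization norm governs linear queries. We borrow their strategy of turning a dual solution into hard distributions. Section 5.2 shows that the factorization norm is not the answer to our question.

Without privacy, Braverman and Ostrovsky [2] classify frequency statistics by their space complexity, and Wang [17] estimates them through harmonic decompositions. Lebeda et al. [13] use Fourier factorizations for private queries on static data.

## 3 Proposed Pan-Private Estimator

### 3.1 Noisy Phases: An Overview

A point of $\mathbb T$ that is multiplied by $z$ at each appearance of $u$ tracks $z^{f_u}$. Suppose that its initial law is almost uniform. Then its law stays almost uniform however often $u$ appears, so the point is private at all times. Drawing $z$ according to $\mu$ turns it into an unbiased estimate of $\hat\mu(f_u)$.

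The initial noise is the hemisphere randomizer of Duchi, Jordan, and Wainwright [6] in dimension two. The choice of $z$ follows random Fourier features [16]. The resulting register is a continuous relative of the modular counters of [8].

### 3.2 Estimator & Analysis

> **Algorithm 1: `Phase`**
>
> **Input:** Stream $S$, parameters $c_0,c_1,\mu$, budgets $\varepsilon_1,\varepsilon_2,\varepsilon_3$, sample size $m$
>
> **Output:** Estimate $\tilde F$
>
> 1. Write $d\mu=\omega\,d|\mu|$ with $|\omega|=1$. Set $\tau=\tanh(\varepsilon_1/2)$ and $B=\pi\|\mu\|/(2\tau)$.
> 2. Choose a uniformly random set $\mathcal M$ of $m$ users.
> 3. For each $u\in\mathcal M$, draw $z_u$ from $|\mu|/\|\mu\|$. Independently draw $\zeta_u\in\mathbb T$ with density $1+\tau\operatorname{sign}(\operatorname{Re}\zeta)$ relative to the uniform law. Store $z_u$ and $y_u=\omega(z_u)\zeta_u$, and erase $\zeta_u$.
> 4. Set $C=\mathrm{Laplace}(0,D/\varepsilon_3)$.
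> 5. When a user $u$ arrives, increase $C$ by one. If $u\in\mathcal M$, replace $y_u$ by $z_uy_u$.
> 6. Return
> $$\tilde F=c_0+\frac{c_1}U\Big(C+\mathrm{Laplace}\big(0,\tfrac D{\varepsilon_3}\big)\Big)+\frac Bm\Big(\sum_{u\in\mathcal M}\operatorname{Re}y_u+\mathrm{Laplace}\big(0,\tfrac2{\varepsilon_2}\big)\Big).$$

If $c_1=0$, we omit the counter and all terms that involve $\varepsilon_3$. If $\mu=0$, we omit the registers. We state the privacy guarantee first, and then the accuracy guarantee.

**Theorem 3.1.** *Algorithm 1 is $(\varepsilon_1+\varepsilon_2+2\varepsilon_3)$-pan-private.*

**Theorem 3.2.** *The output of Algorithm 1 has mean $\frac1U\sum_u(c_0+c_1f_u+\hat\mu(f_u))$ and variance at most*
$$\frac{\pi^2\|\mu\|^2}{4\tau^2}\left(\frac1{2m}+\frac8{m^2\varepsilon_2^2}\right)+\frac{4c_1^2D^2}{U^2\varepsilon_3^2}.$$

## 4 Optimality of the Proposed Estimator

### 4.1 On the Limits of the Privacy Budget

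Our lower bounds rest on the following inequality. It uses only the privacy of the state, and only streams of length $2DU$.

**Theorem 4.1.** *Let $\varepsilon>0$, $0<w<1$, and $1\le h\le D<\infty$. Put $r=D-h+1$ and $A(z)=\frac1r\sum_{j=0}^{r-1}z^j$. For every polynomial $\psi$ of degree at most $h$ with $\psi(1)=0$, and every integer $0\le a\le D-h$,*
$$\big|\langle(z^a-A)\psi,\,g\rangle\big|\le R_D(g)\left(\frac{2\|\psi\|_1}{1-w}+\|\psi\|_{\mathbb T}\sqrt{\frac{(D+1)U}{rwV}}\right).$$

*Proof sketch.* Each user appears in one burst of random length. The algorithm cannot know when the burst will end, so every possible stopping point contributes to the variance of its error.

After $j$ appearances, an intruder can compute the expected output under $i$ further appearances, and combine these predictions with weights $\psi_i$. Accuracy forces this test to notice the difference between $j$ and $a$ earlier appearances. Privacy then forces the test to have large variance.

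As $j$ varies, the tests form a convolution with $\psi$. Parseval's identity therefore bounds their total variance by $\|\psi\|_{\mathbb T}^2$ times the variance charged to the stopping points. The charges to different users add up, because they come from orthogonal martingale increments. ∎

### 4.2 The Characterization

**Theorem 4.2 (Main theorem).** *For every $U\ge1$, $0<\varepsilon\le1$, $D\in\{1,2,\dots\}\cup\{\infty\}$, and bounded $g$,*
$$\frac1{600}\,\mathcal E_D(g)\ \le\ R_D(g)\ \le\ 14\,\mathcal E_D(g).$$
*Algorithm 1 attains the upper bound. If $D=\infty$, the constant $600$ can be replaced by $5$.*

Thus, up to a constant factor, a pan-private algorithm needs only one noisy counter and one independent noisy phase per user. For a large universe, the constants improve and any budget is allowed.

**Theorem 4.3.** *Fix $\varepsilon>0$ and a bounded $g:\mathbb N\to\mathbb R$. Then*
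$$\sqrt V\,\|g\|_*\le\liminf_{U\to\infty}\sqrt U R_\infty(g)\le\limsup_{U\to\infty}\sqrt U R_\infty(g)\le\frac{\pi\,\|g\|_*}{\sqrt8\,\tanh(\varepsilon/2)}.$$

The lower bound also survives two common relaxations. In $(\varepsilon,\delta)$-pan-privacy, each probability may exceed its bound by $\delta$. An $(\alpha,\beta)$-approximation errs by more than $\alpha$ with probability at most $\beta$ on every stream.

**Theorem 4.4.** *Let $D=\infty$ and $\varepsilon\le1$. For a suitable stream length, the following hold.*

1. *If $\delta\le U^{-3/2}/8$, every $(\varepsilon,\delta)$-pan-private algorithm has root mean squared error $\Omega(\mathcal E_\infty(g))$ on some stream.*
2. *If $\beta$ is below a small absolute constant, every $\varepsilon$-pan-private $(\alpha,\beta)$-approximation has $\alpha=\Omega(\mathcal E_\infty(g))$.*

## 5 Results for Particular Statistics

### 5.1 The Conventional Statistics

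**Theorem 5.1.** *Let $\varepsilon\le1$, $k\ge1$, and $2k\le D\le\infty$. The optimal errors are as follows.*

| Statistic | $R_D(g)$ |
|---|---|
| $k$-incidence | $\Theta\big(\min\{1,\ 1/(\varepsilon\sqrt U)\}\big)$ |
| $k$-cropped mean | $\Theta\big(k\min\{1,\ 1/(\varepsilon\sqrt U)\}\big)$ |
| Fraction of $k$-heavy hitters | $\Theta\big(\min\{1,\ \log(2k)/(\varepsilon\sqrt U)\}\big)$ |

*Moreover, let $g$ be convex or concave on $\{0,\dots,D\}$ for any finite $D$, and let $\ell$ be the affine function that agrees with $g$ at $0$ and $D$. Then*
$$R_D(g)=\Theta\Big(\lambda_0\max|g-\ell|+|g(D)-g(0)|\min\big\{1,\tfrac1{\varepsilon U}\big\}\Big).$$

The last formula covers all frequency moments $j^p$, $p>0$, and the entropy term $j\log j$.

### 5.2 Which Statistics Can Be Estimated

**Theorem 5.2.** *Fix $\varepsilon\le1$, a bounded $g:\mathbb N\to\mathbb R$, and a set $\mathcal A\subseteq\mathbb N$.*

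1. *$R_\infty(g)\to0$ as $U\to\infty$ if and only if $g$ is a uniform limit on $\mathbb N$ of sequences $\hat\mu$.*
2. *$\sqrt U R_\infty(\mathbf 1_{\mathcal A})$ stays bounded if $\mathcal A$ is eventually periodic, and tends to infinity otherwise.*
3. *If both $\mathcal A$ and its complement contain arbitrarily long intervals, then $R_\infty(\mathbf 1_{\mathcal A})\ge1/10$ for every $U$.*

For example, with unbounded counts, no number of users suffices to estimate accurately the fraction whose count has leading digit 1.

It is natural to try cutting the stream once, so that a count becomes $i+j$. By analogy with [9], one would then expect the error to be governed by the factorization norm $\gamma_2$ of the matrix $[g(i+j)]$. This is false. Let $\mathcal A$ be the set of powers of two. The matrix has at most one nonzero entry per row below the diagonal, and at most one per column above it. Each of these parts, and the diagonal, has $\gamma_2\le1$, so the matrix has $\gamma_2\le3$. Yet $\sqrt U R_\infty(\mathbf 1_{\mathcal A})\to\infty$.

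### 5.3 The Density

The estimator `OptBern` of [5] keeps one bit per sampled user. With $\tau=\tanh(\varepsilon_1/2)$, the bit starts as $\mathrm{Bernoulli}(\frac{1-\tau}2)$ and is redrawn from $\mathrm{Bernoulli}(\frac{1+\tau}2)$ at each appearance. This estimator shows that the lower constant in Theorem 4.3 cannot be raised.

**Theorem 5.3.** *For the density and every fixed $\varepsilon>0$, we have $U R_\infty(g)^2\to e^\varepsilon/(e^\varepsilon-1)^2$. The bit array of `OptBern`, kept for all users, attains this limit.*

## 6 Conclusions

We characterized the optimal error of user-level pan-private estimation for every frequency statistic, and gave one estimator that attains it up to a constant factor. The characterization concerns additive error, and we did not optimize the memory of the estimator, whose registers are real-valued. We leave open the optimal dependence on large $\varepsilon$ for general $g$, the exact constants for general $g$, and statistics that depend on values attached to the updates.

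## Appendix

### A Proofs for Section 3

**Proof of Theorem 3.1.** Fix a time $t$ and two streams that differ in user $u$. The set $\mathcal M$ and the points $z_{u'}$ do not depend on the data. Given them, the registers and the counter are independent, and only $y_u$ and $C$ can have different laws under the two streams.

The register $y_u$ is a rotation of $\zeta_u$, so its density lies in $[1-\tau,1+\tau]$, and $\frac{1+\tau}{1-\tau}=e^{\varepsilon_1}$. The counter shifts by at most $D$. Hence the laws of the state are $(\varepsilon_1+\varepsilon_3)$-close.

Given the state at time $t$, the final state is determined by the rest of the stream. The two final counters differ by at most $D$, and the two sums of real parts differ by at most $2$. The fresh Laplace variables therefore make the conditional laws of the output $(\varepsilon_2+\varepsilon_3)$-close. Multiplying the two bounds proves the theorem. ∎

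**Proof of Theorem 3.2.** We have $\mathbb E\zeta_u=2\tau/\pi$ and $\mathbb E\zeta_u^2=0$. At the end, $y_u=\omega(z_u)z_u^{f_u}\zeta_u$. Since $(\operatorname{Re}y)^2=(1+\operatorname{Re}(y^2))/2$ on $\mathbb T$,
$$\mathbb E[B\operatorname{Re}y_u]=\hat\mu(f_u),\qquad\mathbb E[(B\operatorname{Re}y_u)^2]=B^2/2.$$
This gives the mean. Put $Q=\frac1U\sum_u\hat\mu(f_u)^2$. Given $\mathcal M$, the registers are independent, so the expected conditional variance of $\frac Bm\sum\operatorname{Re}y_u$ is $(B^2/2-Q)/m$. Sampling without replacement adds at most $Q/m$. The three Laplace variables give the remaining terms. ∎

### B Proofs for Section 4

The first lemma is a form of the Hammersley–Chapman–Robbins inequality [3].

**Lemma B.1.** *If $P$ and $Q$ are $\varepsilon$-close and $q$ is bounded, then $(\mathbb E_Pq-\mathbb E_Qq)^2\le\operatorname{var}_Q(q)/V$.*

*Proof.* The ratio $L=dP/dQ$ has mean one under $Q$. Expanding $\mathbb E_Q[(e^\varepsilon-L)(L-e^{-\varepsilon})]\ge0$ gives $\operatorname{var}_Q(L)\le e^\varepsilon+e^{-\varepsilon}-2=1/V$. Now apply Cauchy–Schwarz to $\mathbb E_Pq-\mathbb E_Qq=\operatorname{cov}_Q(L,q)$. ∎

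**Proof of Theorem 4.1.** Take an $\varepsilon$-pan-private algorithm for length $2DU$ with worst-case root mean squared error $R$. Clipping its output to $[\min g,\max g]$ does not increase the error, so we assume that the output is bounded. By homogeneity, it suffices to treat $\|\psi\|_1\le1$ and to prove the bound with first term $2/(1-w)$.

*Step 1: The input distributions.* Divide the stream into $U$ consecutive windows, one per user. The slots of a window are numbered $-D+1,\dots,D$. A *pattern* is a set of at most $D$ slots. User $u$ occupies the slots of a pattern $x_u$ in its own window, and the other slots are blank. All such streams are $D$-bounded.

Write $(j,l]=\{j+1,\dots,l\}$, and let $\Lambda$ be the uniform law on the patterns $(0,l]$, $0\le l\le D$. Define a signed measure on patterns by
$$\Psi=\frac1r\sum_{j=0}^{r-1}\sum_{i=0}^h\psi_i\Big(\delta_{(-a,0]\cup(j,j+i]}-\delta_{(0,j+i]}\Big).$$
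These patterns are valid, since $a+i\le D$ and $j+i\le D$. The measure $\Psi$ has total mass zero and $\|\Psi\|_1\le2$. Also,
$$\Delta:=\sum_x\Psi(x)g(|x|)=\langle(z^a-A)\psi,g\rangle.$$
Put $\eta=(1-w)/2$. For $\theta\in[-1,1]$, let the patterns be independent with law
$$P_\theta=(1-\eta\|\Psi\|_1)\Lambda+\eta(|\Psi|+\theta\Psi).$$
This is a probability law, and $P_\theta\ge w\Lambda$. The only accuracy property that we use is
$$\mathbb E_\theta[(\tilde F-F_g)^2]\le R^2\quad\text{for all }\theta\in[-1,1].\tag{1}$$

*Step 2: Choosing $\theta$.* The bias $\mathbb E_\theta[\tilde F-F_g]$ is a polynomial in $\theta$ with absolute value at most $R$ on $[-1,1]$. By the mean value theorem, its derivative has absolute value at most $R$ at some $\theta$. Fix this $\theta$.

Let $\phi_u(x)$ be the mean of $U\tilde F$ when $x_u$ is set to $x$ and the other patterns are drawn from $P_\theta$. Put $\Delta_u=\sum_x\Psi(x)\phi_u(x)$. By the product rule, the derivative of the bias equals $\eta(\frac1U\sum_u\Delta_u-\Delta)$. Hence
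$$|\Delta|\le\frac R\eta+\frac1U\sum_u|\Delta_u|.\tag{2}$$

*Step 3: Charging variance to users.* Let $I_u$ and $I_{u+1}$ be the states before and after window $u$. Let $G_u(s)$ be the mean of $U\tilde F$ when the algorithm continues from state $s$ after this window. Define
$$N_u=G_u(I_{u+1})-g(|x_u|),\qquad\gamma_u(I_u)=\mathbb E[N_u\mid I_u],\qquad v_u=\mathbb E[(N_u-\gamma_u(I_u))^2].$$
Consider the Doob martingale of $U(\tilde F-F_g)$ that reveals $I_1$ and then the pairs $(x_u,I_{u+1})$ in order. Its value after window $u$ is
$$G_u(I_{u+1})-\sum_{u'\le u}g(|x_{u'}|)-(U-u)\,\mathbb E_{x\sim P_\theta}\,g(|x|).$$
The pair $(x_u,I_{u+1})$ depends on the past only through $I_u$, so the $u$-th increment is $N_u-\gamma_u(I_u)$. Orthogonality of the increments and (1) give
$$\sum_uv_u\le U^2R^2.\tag{3}$$

*Step 4: One user.* Fix $u$. Let $H_{j,i}(s)$ be the mean of $G_u(I_{u+1})$ when the state after slot $j$ is $s$, the user occupies $(j,j+i]$, and the rest of the window is blank.

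Starting from $I_u$, run the window with pattern $(0,D]$, and let $M_l$ be the state after slot $l$. Define
$$Y_l=H_{l,0}(M_l)-g(l)-\gamma_u(I_u),\qquad0\le l\le D.$$
Given $x_u=(0,l]$, the pair formed by $I_u$ and the state after slot $l$ has the law of $(I_u,M_l)$. The conditional mean of $N_u-\gamma_u(I_u)$ given this pair is then distributed as $Y_l$. Jensen's inequality and $P_\theta\ge w\Lambda$ give
$$v_u\ge\frac w{D+1}\sum_{l=0}^D\mathbb EY_l^2.\tag{4}$$

For $0\le j<r$, put $q_j=\sum_i\psi_iH_{j,i}$. By the Markov property,
$$\mathbb E[H_{j+i,0}(M_{j+i})\mid I_u,M_j]=H_{j,i}(M_j).$$
Since $\sum_i\psi_i=0$, the terms $\gamma_u(I_u)$ cancel, and
$$\mathbb E\Big[\sum_i\psi_iY_{j+i}\ \Big|\ I_u,M_j\Big]=q_j(M_j)-\sum_i\psi_ig(j+i).$$
The last sum is not random. Therefore $\operatorname{var}(q_j(M_j))\le\mathbb E[(\sum_i\psi_iY_{j+i})^2]$.

The numbers $\sum_i\psi_iY_{j+i}$ are coefficients of the Laurent polynomial $\psi(1/z)\sum_lY_lz^l$. Parseval's identity and (4) yield
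$$\sum_{j=0}^{r-1}\operatorname{var}(q_j(M_j))\le\|\psi\|_{\mathbb T}^2\sum_{l=0}^D\mathbb EY_l^2\le\frac{(D+1)\|\psi\|_{\mathbb T}^2}w\,v_u.\tag{5}$$

*Step 5: Privacy.* Let $M_j'$ be the state after slot $j$ when the pattern of $u$ is $(-a,0]$. For each fixed choice of the other patterns, the streams with $x_u=(-a,0]$ and $x_u=(0,j]$ are adjacent. Averaging over that choice shows that the laws of $M_j'$ and $M_j$ are $\varepsilon$-close. Moreover,
$$\phi_u\big((-a,0]\cup(j,j+i]\big)=\mathbb EH_{j,i}(M_j'),\qquad\phi_u\big((0,j+i]\big)=\mathbb EH_{j,i}(M_j).$$
Thus $\Delta_u=\frac1r\sum_j(\mathbb Eq_j(M_j')-\mathbb Eq_j(M_j))$. By Cauchy–Schwarz, Lemma B.1, and (5),
$$\Delta_u^2\le\frac{(D+1)\|\psi\|_{\mathbb T}^2}{rwV}\,v_u.$$
Finally, (3) gives $\frac1U\sum_u\sqrt{v_u}\le\sqrt U R$. Substituting in (2) and taking the infimum over algorithms completes the proof. ∎

We next record the duality that supplies the polynomials. For $\rho>0$, let
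$$K_D(g,\rho)=\inf_{c,\mu}\Big\{\sup_{0\le j\le D}|g(j)-c-\hat\mu(j)|+\rho\|\mu\|\Big\}.$$

**Lemma B.2.** *For $D\le\infty$, the number $K_D(g,\rho)$ is the supremum of $\langle\psi,g\rangle$ over polynomials of degree at most $D$ with $\psi(1)=0$, $\|\psi\|_1\le1$, and $\|\psi\|_{\mathbb T}\le\rho$. Also,*
$$\|g\|_*\le\sup\{\langle\psi,g\rangle:\ \psi(1)=0,\ \|\psi\|_{\mathbb T}\le1\}.$$

*Proof.* Call the first supremum $\kappa$. Since $\langle\psi,\hat\mu\rangle=\operatorname{Re}\int\psi\,d\mu$, we have $\kappa\le K_D(g,\rho)$.

For finite $D$, the function $K_D(\cdot,\rho)$ is a seminorm on $\mathbb R^{D+1}$. By Hahn–Banach, some $\psi$ satisfies $\langle\psi,g\rangle=K_D(g,\rho)$ and $|\langle\psi,y\rangle|\le K_D(y,\rho)$ for all $y$. Constant vectors $y$ give $\psi(1)=0$, and sign vectors give $\|\psi\|_1\le1$. The vectors $y_j=\operatorname{Re}(\omega z^j)$ with $\omega,z\in\mathbb T$ give $\|\psi\|_{\mathbb T}\le\rho$.

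For $D=\infty$, the finite case provides pairs $(c_n,\mu_n)$ of cost at most $\kappa+1/n$ on $\{0,\dots,n\}$. These pairs are bounded. Along a subsequence, $c_n\to c$, $\mu_n\to\mu$ in the weak-star topology, and $\|\mu_n\|\to b\ge\|\mu\|$. For each $j$ we obtain $|g(j)-c-\hat\mu(j)|\le\kappa-\rho b$, so $(c,\mu)$ has cost at most $\kappa$.

If the second supremum is $\kappa'<\infty$, then $K_\infty(g,\rho)\le\rho\kappa'$ for every $\rho$. Take pairs of cost at most $\rho(\kappa'+\rho)$ and let $\rho\to0$. A limit point as above satisfies $g=c+\hat\mu$ and $\|\mu\|\le\kappa'$. ∎

Below, $\varphi_k$ denotes the Fejér probability measure on $\mathbb T$, for which $\int z^jd\varphi_k=(1-|j|/k)_+$ for all $j\in\mathbb Z$ [18].

**Proof of Theorem 4.2.** *Upper bound.* Fix $c_0,c_1,\mu$, let $b$ be their uniform approximation error, and take $m=U$ and $\varepsilon_1=\varepsilon_2=\varepsilon_3=\varepsilon/4$. By concavity, $\tau\ge0.1243\,\varepsilon$. If $\lambda\le1/14$, Theorem 3.2 bounds the root mean squared error by
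$$b+\frac{8|c_1|D}{\varepsilon U}+\frac\pi{0.2486}\sqrt{\frac12+\frac{128}{196}}\ \lambda\|\mu\|\ \le\ b+\frac{8|c_1|D}{\varepsilon U}+14\lambda\|\mu\|.$$
If $\lambda>1/14$, run the algorithm without the registers. This increases the bias by at most $\|\mu\|\le14\lambda\|\mu\|$, so the same bound holds.

*Lower bound for $D=\infty$.* Fix $\psi$ of degree at most $h$ with $\psi(1)=0$. Telescoping gives
$$|\langle A\psi,g\rangle|=\Big|\sum_i\psi_i\langle A(z^i-1),g\rangle\Big|\le\frac{h\|\psi\|_1\operatorname{osc}(g)}r.$$
Apply Theorem 4.1 with $a=0$, use $R_D\le R_\infty$, and let $D\to\infty$. For every $\varepsilon>0$, we obtain
$$|\langle\psi,g\rangle|\le R_\infty(g)\left(\frac{2\|\psi\|_1}{1-w}+\|\psi\|_{\mathbb T}\sqrt{\frac U{wV}}\right).\tag{6}$$
If $\varepsilon\le1$, then $V^{-1/2}\le1.05\,\varepsilon$. With $w=1/4$, Lemma B.2 gives
$$\mathcal E_\infty(g)=K_\infty(g,\lambda)\le(8/3+2.1)R_\infty(g)\le5R_\infty(g).$$

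*Lower bound for finite $D$.* Write $R=R_D(g)$. Let $\ell$ be the affine function that agrees with $g$ at $0$ and $D$, and put $\bar g=g-\ell$. We proceed in four steps.

*(i) The slope.* Let $n=\min\{U,\lceil1/\varepsilon\rceil\}$. Compare the blank stream with one in which $n$ users appear $D$ times each. Since $n\varepsilon\le2$, the output laws are $2$-close. Under the first law, the output is within $R$ of the first true value and within $eR$ of the second, in $L^2$. The true values differ by $\frac nU|g(D)-g(0)|$. Hence
$$|g(D)-g(0)|\min\{1,1/(\varepsilon U)\}\le4R.\tag{7}$$

If $D=1$, then $\bar g=0$, and (9) and (11) below are trivial. Assume that $D\ge2$.

*(ii) The size of $\bar g$.* For $h\le D/2$ we have $(D+1)/r\le2$. The polynomial $(z^a-A)\psi$ in Theorem 4.1 has a double root at $1$, so it annihilates $\ell$. Taking $w=1/2$ gives
$$|\langle(z^a-A)\psi,\bar g\rangle|\le R\big(4\|\psi\|_1+3\|\psi\|_{\mathbb T}/\lambda_0\big).\tag{8}$$
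Choose $0<j<D$ that maximizes $|\bar g(j)|$, and put $h=\min\{j,D-j\}$. Apply (8) to $\psi=z^h-1$ with $a=j$ and with $a=j-h$, and subtract:
$$|\bar g(j+h)-2\bar g(j)+\bar g(j-h)|\le28R/\lambda_0.$$
One of $j\pm h$ is an endpoint, where $\bar g$ vanishes. The left side is therefore at least $|\bar g(j)|$, and
$$\max|\bar g|\le28R/\lambda_0.\tag{9}$$

*(iii) Short polynomials.* Now take $h=\lfloor D/2\rfloor$ and $0\le a\le D-h$. Let $\chi$ have degree at most $h$, with $\|\chi\|_1\le1$ and $\|\chi\|_{\mathbb T}\le\lambda_0$. Write
$$z^a\chi=(z^a-A)(\chi-\chi(1))+\chi(1)(z^a-A)+A\chi,$$
and pair each term with $\bar g$. By (8), the first contributes at most $14R$. By (9), the second contributes at most $56R$.

The third has degree at most $D$, and the coefficients of $A$ have Euclidean norm $r^{-1/2}$. Cauchy–Schwarz and Parseval give $\|A\chi\|_1\le\sqrt{(D+1)/r}\,\lambda_0\le\sqrt2\lambda_0$. By (9), this term contributes at most $40R$. Thus
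$$|\langle z^a\chi,\bar g\rangle|\le110R.\tag{10}$$

*(iv) All polynomials.* Let $\psi$ have degree at most $D$, with $\|\psi\|_1\le1$ and $\|\psi\|_{\mathbb T}\le\lambda$. Then $\|\psi\|_{\mathbb T}\le\lambda_0$. Put $k=\lfloor D/4\rfloor+1$. The five functions $W_p(j)=(1-|j-pk|/k)_+$, $0\le p\le4$, sum to one on $\{0,\dots,D\}$. Hence $\psi$ is the sum of the five pieces
$$\sum_j\psi_jW_p(j)z^j=\int\psi(z\zeta)\,\zeta^{-pk}\,d\varphi_k(\zeta).$$
Each piece has coefficient norm at most $1$ and, by the integral formula, supremum norm at most $\lambda_0$. Its coefficients occupy at most $2k-1\le h+1$ consecutive positions in $\{0,\dots,D\}$. It therefore has the form $z^a\chi$ of step (iii). By (10) and Lemma B.2,
$$K_D(\bar g,\lambda)\le550R.\tag{11}$$

In Definition 2.5 we may either use the slope of $\ell$ as $c_1$ or leave it in the approximation error. By (7) and (11),
$$\mathcal E_D(g)\le K_D(\bar g,\lambda)+|g(D)-g(0)|\min\{1,1/(\varepsilon U)\}\le554R.\qquad∎$$

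**Proof of Theorem 4.3.** In (6), let $U\to\infty$ and then $w\to1$. Taking the supremum over $\psi$ and using Lemma B.2 gives the lower bound.

For the upper bound, take any representation $g=c_0+\hat\mu$. Apply Theorems 3.1 and 3.2 with $m=U$, $\varepsilon_2=\varepsilon U^{-1/4}/2$, and $\varepsilon_1=\varepsilon-\varepsilon_2$. The estimate is unbiased, and $U$ times the variance bound tends to $\pi^2\|\mu\|^2/(8\tanh^2(\varepsilon/2))$. ∎

**Proof of Theorem 4.4.** Write $\mathcal E=\mathcal E_\infty(g)$, and assume that $\mathcal E>0$. Since $|\hat\mu(j)|\le\|\mu\|$, we have $\mathcal E\ge\lambda_0\operatorname{osc}(g)/2$. In particular, $\operatorname{osc}(g)\le2\sqrt U\mathcal E$.

*Part 1.* Let $P,Q$ be the laws of the state on adjacent streams. Clipping the density of $P$ between $e^{-\varepsilon}$ and $e^\varepsilon$ times that of $Q$ changes it by at most $2\delta$ in $L^1$. Hence
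$$|\mathbb E_Pq-\mathbb E_Qq|\le(e^\varepsilon-1)\sqrt{\operatorname{var}_Q(q)}+2\delta\operatorname{osc}(q).$$
The same holds for the mixtures in Step 5 of the proof of Theorem 4.1, where $\operatorname{osc}(q_j)\le U\|\psi\|_1\operatorname{osc}(g)$. That theorem therefore holds with $e^\varepsilon-1$ in place of $V^{-1/2}$ and an extra term $2\delta U\|\psi\|_1\operatorname{osc}(g)$. For $\|\psi\|_1\le1$, this term is at most $\mathcal E/2$.

By Lemma B.2 and the telescoping bound before (6), we can choose $a=0$, a polynomial with $\|\psi\|_1\le1$ and $\|\psi\|_{\mathbb T}\le\lambda$, and a finite $D\ge2h$, such that $\frac34\mathcal E\le\Delta\le2\mathcal E$. An algorithm with error $R$ then satisfies $\frac34\mathcal E\le\mathcal O(R)+\mathcal E/2$.

*Part 2.* Use the same $a,\psi,D$, and $w=1/2$. Let $F_0$ be the mean of $F_g$ under $P_0$. Under each $P_\theta$, the mean of $F_g$ is within $\Delta/4\le\mathcal E/2$ of $F_0$. Since $F_g$ averages $U$ independent terms, its centered $L^4$ norm is at most $\operatorname{osc}(g)/\sqrt U$. Thus $\|F_g-F_0\|_4\le3\mathcal E$.

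Let $\Pi$ clip to the interval with center $F_0$ and radius $\beta^{-1/4}\mathcal E$. Then
$$\|\Pi\tilde F-\Pi F_g\|_2\le\alpha+2\beta^{1/4}\mathcal E,\qquad\|\Pi F_g-F_g\|_2\le\frac{\|F_g-F_0\|_4^2}{\beta^{-1/4}\mathcal E}\le9\beta^{1/4}\mathcal E.$$
The bounded output $\Pi\tilde F$ therefore satisfies (1) with $R=\alpha+11\beta^{1/4}\mathcal E$. The proof of Theorem 4.1 gives $\frac34\mathcal E\le7(\alpha+11\beta^{1/4}\mathcal E)$, which implies the claim for small $\beta$. ∎

### C Proofs for Section 5

**Proof of Theorem 5.1.** By Theorem 4.2, it suffices to estimate $\mathcal E_D(g)$. Let $\sigma$ be the uniform law on $\mathbb T$. For the upper bounds, we use $\mathcal E_D(g)\le\min\{\operatorname{osc}(g),\lambda\|g\|_*\}$ and the following representations.

- For incidence, $g=\hat\mu$ with $d\mu=z^{-k}d\sigma$, so $\|g\|_*\le1$.
- For the cropped mean, $g=k-k\hat\varphi_k$, so $\|g\|_*\le k$.
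- For heavy hitters, $g=1-\hat\mu$ with $d\mu=\sum_{i=0}^{k-1}z^{-i}d\sigma$. Here $\|\mu\|\le\frac1\pi\int_0^\pi\min\{k,\pi/\theta\}\,d\theta=1+\log k$.

For the lower bounds, Definition 2.5 shows that every nonzero $\psi$ of degree at most $D$ with $\psi(1)=\psi'(1)=0$ satisfies
$$\mathcal E_D(g)\ge|\langle\psi,g\rangle|\min\{1/\|\psi\|_1,\ \lambda/\|\psi\|_{\mathbb T}\}.$$
Both norms of $\psi=(1-z^k)^2$ equal $4$. Its pairing has absolute value $2$ for incidence, $k$ for the cropped mean, and $1$ for heavy hitters. This settles all cases except heavy hitters with $k\ge2$. For these, put $L=\sum_{i=1}^k1/i$ and
$$\psi=\sum_{i=1}^k\frac{z^{k+i}-z^{k-i}}i-(z^{2k}-1).$$
Then $\psi(1)=\psi'(1)=0$, $\langle\psi,g\rangle=L-1\ge L/3$, and $\|\psi\|_1\le4L$. The sums $\sum_{i\le k}\sin(i\theta)/i$ are bounded uniformly in $k$ and $\theta$ [18], so $\|\psi\|_{\mathbb T}=\mathcal O(1)$. This gives the stated bound.

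For convex or concave $g$, the lower bound follows from (7) and (9). For the upper bound, assume that $g$ is concave, and let $\bar g=g-\ell$ attain its maximum $b$ at $j^*$. Split $b-\bar g$ into its parts on $j\le j^*$ and on $j>j^*$, each extended by zero.

The first part is convex and decreases from $b$ to $0$. Its second differences express it as a nonnegative combination of the sequences $\hat\varphi_k$ with total weight $b$. The same holds for the second part after the reflection $j\mapsto D-j$, which preserves the norm of a representing measure. Hence $\bar g=b-\hat\mu$ on $\{0,\dots,D\}$ with $\|\mu\|\le2b$, and $K_D(\bar g,\lambda)\le2\lambda_0b$. The first inequality in the last display of the proof of Theorem 4.2 finishes the argument. ∎

**Proof of Theorem 5.2.** Constants are transforms of point masses at $1$. Hence, as $U\to\infty$, the cost $\mathcal E_\infty(g)$ tends to the uniform distance from $g$ to the set of sequences $\hat\mu$. Part 1 follows from Theorem 4.2.

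For part 2, Theorem 4.3 reduces the claim to showing that $\|\mathbf 1_{\mathcal A}\|_*<\infty$ exactly when $\mathcal A$ is eventually periodic. A periodic sequence is the transform of finitely many point masses at roots of unity. A finitely supported sequence is the transform of a trigonometric polynomial. This proves one direction.

The other direction is Helson's semi-idempotent theorem [12]: *if $\nu$ is a finite complex measure on $\mathbb T$ and $\int z^jd\nu\in\{0,1\}$ for all $j\ge0$, then this sequence is eventually periodic.* It applies because $c+\hat\mu(j)=\int z^jd\nu$ for $\nu=c\delta_1+(\mu+\mu^*)/2$, where $\mu^*(E)=\overline{\mu(\{\bar z:z\in E\})}$.

For part 3, dominated convergence shows that the averages of $\hat\mu$ over intervals of length $n$ tend to $\operatorname{Re}\mu(\{1\})$ as $n\to\infty$, uniformly in the position of the interval. The averages of $\mathbf 1_{\mathcal A}$ take both values $0$ and $1$ for every $n$. Hence $\sup|\mathbf 1_{\mathcal A}-c-\hat\mu|\ge1/2$ for all $c$ and $\mu$. Theorem 4.2 gives $R_\infty\ge1/10$. ∎

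**Proof of Theorem 5.3.** For $0<\rho<1$, the power series $\psi(z)=(z-1)/(1-\rho z)$ has absolutely summable coefficients. It satisfies $\psi(1)=0$, $\langle\psi,g\rangle=1$, and $\|\psi\|_{\mathbb T}=2/(1+\rho)$. If $g=c+\hat\mu$, then $1=\operatorname{Re}\int\psi\,d\mu\le2\|\mu\|/(1+\rho)$. Letting $\rho\to1$ gives $\|g\|_*\ge1$, and Theorem 4.3 gives the lower bound.

For the upper bound, take $\varepsilon_1,\varepsilon_2$ as in the proof of Theorem 4.3. Keep the bits $b_u$ of `OptBern` for all users, and add the output noise before rescaling:
$$\tilde F=\frac1{\tau U}\Big(\sum_u\big(b_u-\tfrac{1-\tau}2\big)+\mathrm{Laplace}\big(0,\tfrac1{\varepsilon_2}\big)\Big).$$
On adjacent streams, the laws of the state are $\varepsilon_1$-close. Given the state at any time, couple the later coins of all other users. The final sums then differ by at most one, so the algorithm is $(\varepsilon_1+\varepsilon_2)$-pan-private.

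The estimate is unbiased, with variance
$$\frac{1-\tau^2}{4\tau^2U}+\frac2{(\varepsilon_2\tau U)^2}=\frac{V(\varepsilon_1)+o(1)}U.$$
Since $\varepsilon_1\to\varepsilon$, the theorem follows. ∎
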